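# Nearly Tight On-line Approximations for Resource Constrained Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastav and Stangier showed that unit tasks with start times and $s$ resources can be scheduled within a factor $1+\epsilon$ of the optimum, up to rounding, when the resource bounds and the number of processors are of order $\epsilon^{-2}$ times a logarithm. Their algorithm sees all tasks in advance. We show how far this result can be carried when a task becomes known only at its start time. Algorithms may be randomized, have no limit on computation, and may use two extra time units.

If all resource bounds and the number of processors are at least $c\log^7 s$, the optimal competitive ratio is $\frac32-(\log s)^{-3+o(1)}$. If they are only at least $\beta\ln s$, with $\beta\ge1$ fixed and $s$ large, it is $\frac32+\Theta(\beta^{-1/2})$. So, for small fixed $\epsilon$ and large $s$, bounds of order $\epsilon^{-2}\log s$ are necessary and sufficient for the ratio $\frac32+\epsilon$. No complexity assumption is used.

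## 1 Introduction

**Problem Definition**

The input consists of

- $m$ identical processors and $s$ resources with bounds $b_1,\dots,b_s\in\mathbb N$;
- tasks $T_1,\dots,T_n$ of unit length with integer start times $r_j\ge0$;
- rational requirements $R_i(j)\in[0,1]$.

Slot $t$ is the interval $[t-1,t]$. A schedule puts each $T_j$ into a slot $t>r_j$. A slot holds at most $m$ tasks, whose requirements for resource $i$ sum to at most $b_i$. The length of a schedule is its last used slot, and $C_{opt}$ is the minimum length.

**Definition 1.1** *(On-line Algorithm) The algorithm knows $m$ and the $b_i$. It learns of $T_j$ and all its requirements at time $r_j$, and it must fill slot $t$ at time $t-1$.* □

**Definition 1.2** *(Optimal Ratio) Consider all instances with $s$ resources and $m,b_1,\dots,b_s\ge b$. Let $\rho(s,b)$ be the infimum of the numbers $\rho$ for which some randomized on-line algorithm has expected length at most $\rho\,C_{opt}+2$ on each of them.* □

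**Previous Work**

Let $C$ be the length of an optimal fractional schedule and let $1/\epsilon\in\mathbb N$. Srivastav and Stangier [SrSt95] construct off-line a schedule of length $\lceil(1+\epsilon)C\rceil$ when $m$ and all $b_i$ are at least a constant times $\epsilon^{-2}\log(Cs)$.

The best published on-line guarantee that we know for this problem is $\rho(s,b)\le2$. It comes from the method of Shmoys, Wein and Williamson [SWW95], which repeatedly schedules all waiting tasks optimally as one batch. Even, Halldórsson, Kaplan and Ron [EHKR09] proved a deterministic lower bound of $2-1/m$ for unit tasks with pairwise conflicts. Conflicts correspond to resources of bound 1, so this says nothing about large bounds.

Azar, Cohen, Fiat and Roytman [ACFR16] and Azar, Das and Sun [ADS26] obtain constant ratios for large bounds in a different on-line model. There, items come one by one and must be placed at once. Our fractional problem is polytope scheduling in the sense of [IKM18], which has mainly been studied for sums of completion or flow times (see also [JLZ26]).

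**The Results**

The number $\frac32$ has a simple origin. Suppose the fractional optimum is 1 and every released task is processed at rate 1. At time 1, a task released at time $r$ has a fraction $r$ left, and all these fractions can be finished in time $\int_0^1r\,dr=\frac12$. Our subject is the deviation from this value. Below, $c_1,c_2,c$ are positive absolute constants.

*(a) For all $s\ge2$ and $b\ge1$,*
$$\rho(s,b)\le\frac32-\frac{c_1}{\ln^3s}+23\sqrt{\frac{\ln((s+1)b)}{b}}.$$

The two lower bounds show that neither correction term can be improved much.

*(b) For all large $s$ and every $b$,*
$$\rho(s,b)\ge\frac32-c_2\Big(\frac{\ln\ln s}{\ln s}\Big)^3.$$

For $b\ge c\ln^7s$, results (a) and (b) determine $\frac32-\rho(s,b)$ up to a factor $O((\ln\ln s)^3)$.

*(c) For fixed $\beta\ge1$, all $s\ge s_0(\beta)$ and $b=\lceil\beta\ln s\rceil$,*
$$\frac32+\frac1{500\sqrt\beta}\le\rho(s,b)\le\frac32+\frac{24}{\sqrt\beta}.$$

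The instances for (b) have rational requirements, and those for (c) have 0–1 requirements. Both use a large number of processors.

Sections 2, 3 and 4 prove (a), (b) and (c), respectively.

## 2 On-line Schedules

**Fractional Solutions**

Treat the processors as resource $d=s+1$. Put $a_{ij}=R_i(j)/b_i$ for $i\le s$ and $a_{dj}=1/m$. For $x\ge0$ let
$$A_i(x)=\sum_ja_{ij}x_j,\qquad \|x\|=\max_iA_i(x).$$
A *fractional schedule* gives $T_j$ a rate $y_j(t)\ge0$ at real times $t\ge r_j$, subject to $\|y(t)\|\le1$. A task is complete once its rate has integrated to 1, and any further rate given to it is wasted. Start times may be real here. The fractional optimum $C^*$ is at most $C_{opt}$.

Define the released load and the future load by
$$V_i(t)=\sum_{r_j\le t}a_{ij},\qquad V(t)=\max_iV_i(t),\qquad U_i(t)=\sum_{r_j>t}a_{ij}.$$
Set $N=\lceil100\ln d\rceil$ and $\delta=1/(50N)$.

The algorithm normally gives all tasks the same rate. Shortly before the time it believes to be $C^*$, it favours resources that keep receiving tasks. It finds them by multiplicative weights [LW94]. Since the feedback is delayed, two weight sequences are interleaved, as in [WO02].

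**Algorithm** *SHARE*

(a) Outside the phases defined below, every released task has rate $1/V(t)$.

(b) A *phase* starts at the first time $t_0$ such that $0<(1-\delta)V(t_0)\le t_0$ and $t_0$ is at least three times the starting time of the preceding phase, if any. Put $\Gamma=t_0/(1-\delta)$. The phase ends at time $\Gamma$, or earlier if $V(t)$ exceeds $3\Gamma/2$.

(c) Divide $(t_0,\Gamma]$ into left-open windows $I_1,\dots,I_N$ of length $\ell=\delta\Gamma/N$. Let
$$P=\{X\in[0,1]^n:\ \|X\|\le t_0,\ X_j=0\text{ if }r_j>t_0\}.$$
At time $t\in I_w$ choose $X(t)\in P$ to minimize
$$\sum_i\omega_{iw}\,e^{-z_i(t)/\ell},\qquad\text{where } z_i(t)=A_i(X(t))-V_i(t).$$
Give each released task the rate $\frac1{2V(t)}+\frac{X_j(t)}{2t_0}$.

(d) The weights are $\omega_{i1}=\omega_{i2}=1$ and
$$\omega_{i,w+2}=\omega_{iw}\exp(-\zeta_{iw}/2+\phi_{i,w+1}/6).$$
Here $\zeta_{iw}=\ell^{-2}\int_{I_w}z_i$, $\ \phi_{iw}=\min\{1,\ell^{-1}\sum_{r_j\in I_w}a_{ij}\}$ and $\phi_{i,N+1}=0$. □

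These rates are feasible. The vector $X(t)$ needs to change only at start times and window boundaries.

The algorithm is invariant under scaling, so we analyse it with $C^*=1$. Then $V\le1$ and
$$\Delta_i(t):=1-t-U_i(t)\ge0\qquad(0\le t\le1).$$
For a continuous, piecewise linear $f$, integration by parts gives
$$\sum_ja_{ij}f(r_j)=\int_0^1f-f(0)(1-V_i(1))-\int_0^1f'\Delta_i.\tag{1}$$

**Lemma 2.1** *Let $C^*=1$ and consider a phase with $0.9<\Gamma\le1$. Put $\bar z_i=z_i+1-t_0$. Then for every $i$,*
$$\int_{t_0}^\Gamma\Big(\Delta_i+\frac{\bar z_i}{2t_0}\Big)\ge4\delta^3.$$

**Proof:** The phase does not end early, since $V\le1$. Replacing $z_i$ by $\bar z_i$ in (c) and (d) multiplies each objective by a constant. So we may analyse the algorithm with $\bar z_i$ in place of $z_i$.

Let $X^*\in P$ be the progress of an optimal schedule at time $t_0$. That schedule does all remaining work in time $1-t_0$. Hence for $t\in I_w$,
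$$A_i(X^*)-V_i(t)+1-t_0\ge U_i(t)\ge\ell\phi_{i,w+1}.$$
The choice of $X(t)$ and Jensen's inequality give
$$\sum_i\omega_{iw}e^{-\zeta_{iw}}\le\sum_i\omega_{iw}e^{-\phi_{i,w+1}}.$$
We have $e^{-\zeta/2+\phi/6}\le\frac12(e^{-\zeta}+e^{\phi/3})$. By convexity, $e^{-\phi}+e^{\phi/3}\le2$ on $[0,1]$. Therefore $\sum_i\omega_{i,w+2}\le\sum_i\omega_{iw}\le d$. In particular $\omega_{i,N+1}\omega_{i,N+2}\le d^2$, that is,
$$\sum_{w=1}^N\zeta_{iw}\ge\frac13\sum_{w=2}^N\phi_{iw}-4\ln d.\tag{2}$$

At the right end of $I_w$ we have $\Delta_i\ge0$, so at its left end $\Delta_i\ge\ell(1-\phi_{iw})$. As $\Delta_i$ falls at rate at most 1,
$$\int_{I_w}\Delta_i\ge\tfrac12\ell^2(1-\phi_{iw})^2.\tag{3}$$
Now use $\frac12(1-\phi)^2+\frac16\phi\ge\frac17$ and $\frac23\le t_0\le1$. By (2) and (3), the integral in the lemma is at least
$$\ell^2\Big(\frac{N-1}7-3\ln d\Big)\ge\frac{N\ell^2}{10}=5\Gamma^2\delta^3\ge4\delta^3.\qquad\square$$

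**Lemma 2.2** *Let $g_j$ be the fraction of $T_j$ that SHARE has not processed by time $C^*$. Then $\|g\|\le(\frac12-\delta^3)C^*$.*

**Proof:** Let $C^*=1$. If no task is released by time $1-\delta$, then $\|g\|\le\delta$. Otherwise some phase starts by that time, and we consider the last one that does. It has $\frac13<\Gamma\le1$, or else a further phase would have started by time $1-\delta$.

Before $t_0$, every released task has rate at least $1/\Gamma$. Indeed, $V\le\Gamma$ throughout this period, and $V\le\Gamma/2$ during earlier phases.

*Case 1: $\Gamma\le0.9$.* Phases occupy at most $2\delta$ of the interval $[t_0,1]$. Rates are at least $\frac12$ inside them and at least 1 outside. Hence $g_j\le f(r_j)$ for the nondecreasing function
$$f(r)=\delta+\big(r-\tfrac19(t_0-r)_+\big)_+.$$
By (1), $A_i(g)\le\int_0^1 f=\frac12+\delta-t_0^2/20$. This suffices because $t_0>0.33$ and $\delta\le1/3500$.

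*Case 2: $\Gamma=1-\eta$ with $0\le\eta<0.1$.* No further phase starts before time 1. Put
$$\lambda_j=\frac12\int_{[t_0,\Gamma]\cap[r_j,1]}\Big(1-\frac{X_j(t)}{t_0}\Big)dt,\qquad \xi=\frac{(\Gamma-t_0)(1-t_0)}{2t_0}.$$
Then $\lambda_j\ge-\xi$. The rate of $T_j$ integrates to at least $1-r_j+\eta(t_0-r_j)_+-\lambda_j$ by time 1. So
$$g_j\le\lambda_j+f(r_j),\qquad\text{where } f(r)=\max\{\xi,\ r-\eta(t_0-r)_+\}.$$
For $t\ge t_0$ we have $V_i(t)\ge V_i(1)-(1-t_0)$. Therefore
$$A_i(\lambda)=\frac1{2t_0}\int_{t_0}^\Gamma\big((1-t_0)(1-V_i)-\bar z_i\big)\le\xi(1-V_i(1))+\xi(1-t_0)-\int_{t_0}^\Gamma\frac{\bar z_i}{2t_0}.$$
Add (1), noting that $f(0)=\xi$, that $f'\ge0$, and that $f'=1$ on $(t_0,1)$. Lemma 2.1 gives
$$A_i(g)\le\int_0^1f+\xi(1-t_0)-4\delta^3.$$
For the first term,
$$\int_0^1f\le\frac12-\frac{\eta t_0^2}2+\frac{(\xi+\eta)^2}2\le\frac12-0.3\eta+\xi^2.$$
Finally, $1-t_0\le\delta+\eta$ and $\xi\le\delta(\delta+\eta)$, so
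$$\xi^2+\xi(1-t_0)\le3\delta^3+3\delta\eta^2\le3\delta^3+0.3\eta.$$
Thus $A_i(g)\le\frac12-\delta^3$. □

**Theorem 2.3** *A deterministic on-line algorithm produces a fractional schedule of length at most $\alpha C^*$, where $\alpha=\frac32-\delta^3$.*

**Proof:** Run SHARE until the first time $T$ such that the tasks released before $T$ form a nonempty set with fractional optimum at most $T$. This time can be recognized on-line. By minimality that optimum equals $T$, and $T\le C^*$. By Lemma 2.2, constant rates finish these tasks during $[T,\alpha T]$.

If there are other tasks, subtract $T$ from their start times. They then form an instance with optimum at most $C^*-T$. Treat it recursively, beginning at real time $\alpha T\ge T$. By induction on the number of tasks, the total length is at most $\alpha T+\alpha(C^*-T)$. □

**Rounding**

As in [SrSt95], we stretch the fractional schedule and round it at random [RT87]. Rare overflows are repaired, as in [ADS26].

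**Theorem 2.4** *For all $s,b\ge1$ we have $\rho(s,b)\le\frac32-\delta^3+23\sqrt{\ln(db)/b}$.*

**Proof:** Put $\epsilon=\sqrt{24\ln(db)/b}$. If $\epsilon>1$, the bound follows from $\rho\le2$.

Otherwise simulate the algorithm of Theorem 2.3. Give each task an independent uniform threshold in $(0,1)$, and let $\tau_j$ be the time at which its progress reaches the threshold. Put $S_t=\{j:\lceil(1+\epsilon)\tau_j\rceil=t\}$. This set is determined by the tasks with $r_j\le t-1$, and contains only such tasks.

Execute $S_1,S_2,\dots$ in order. A feasible set takes one slot. An infeasible set is spread over consecutive slots by Next Fit.

Each of the $d$ normalized loads of $S_t$ is a sum of independent terms in $[0,1/b]$ with total mean at most $1/(1+\epsilon)$. By the Chernoff bound, $S_t$ is infeasible with probability at most $de^{-\epsilon^2b/6}$.

Let $Y$ be the sum of the $d$ loads, so $\mathbb EY^2\le2d^2$. Any two consecutive slots of Next Fit carry total load more than 1, so it uses at most $2Y+1$ slots. By Cauchy–Schwarz, the expected number of extra slots for $S_t$ is at most $3d^{3/2}e^{-\epsilon^2b/12}\le\epsilon$. The expected length is therefore at most
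$$(1+\epsilon)\lceil(1+\epsilon)\alpha C^*\rceil\le(\alpha+4.5\epsilon)C_{opt}+2.\qquad\square$$

## 3 Non-Approximability for Arbitrary Resource Bounds

**Theorem 3.1** *For all large $s$ and every $b$ we have $\rho(s,b)\ge\frac32-c_2(\ln\ln s/\ln s)^3$. This remains true if the additive constant 2 is replaced by any function of $s$ and $b$.*

The adversary will reveal one random symbol per time step. A task shows all its requirements when it is released, so the resources for every possible future must exist from the beginning. One resource per future would be far too many. We show that each resource has to predict only $O(K)$ of about $K^4$ symbols, at a loss of $O(K^{-3})$ in the ratio.

**The Time Steps**

Let $K=20J^2$ with an integer $J\ge2$. Put $\theta_\nu=20K/\nu^2$ for $\nu=20J,\dots,K$, so that $\theta_{20J}=1$ and $\theta_K=20/K$.

Divide each *window* $[1-\theta_\nu,1-\theta_{\nu+1}]$ into $K^3$ equal steps. Divide the final interval $[1-\theta_K,1]$ into $K$ equal steps. Write the steps as $[t_{h-1},t_h]$, $h=1,\dots,k$, and their lengths as $\ell_h$. Each window has length at least $K^{-2}$, so
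$$k\le K^4,\qquad \ell_h\ge K^{-5},\qquad \sum_h\ell_h^2\le401K^{-3}.\tag{4}$$
Put $\kappa_h=\ell_h/(1-t_{h-1})$. Then $\prod_{i\le h}(1-\kappa_i)=1-t_h$.

For $q\in[0,1]^{k-1}$, a *$q$-random set* contains each $h<k$ independently with probability $q_h$. Define
$$L_h(q)=\sum_{i\le h}\kappa_i\prod_{i<i'\le h}(1-q_{i'}).$$
Equivalently, $L_0=0$ and $L_h=(1-q_h)L_{h-1}+\kappa_h$.

**Lemma 3.2** *There is a random rational vector $q$, determined by its support, such that*

*(i) choosing $q$ and then a $q$-random set produces a $\kappa$-random set;*

*(ii) $L_h(q)\le1$ for all $h<k$;*

*(iii) the support has more than $3K$ elements with probability at most $K^{-8}$.*

**Proof:** On the final interval put $q_h=\kappa_h$. Treat the windows independently. For a window $I$ let $\sigma=\sum_{h\in I}\kappa_h/(1-\kappa_h)$, and draw a $\kappa$-random subset $Q_I$ of its steps.

- If $|Q_I|\ge2$, let $q$ be the indicator of $Q_I$ on $I$.
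- Otherwise draw one $h\in I$ with probability proportional to $\kappa_h/(1-\kappa_h)$. Put $q_h=\sigma/(1+\sigma)$, and put $q=0$ on the rest of $I$.

Conditioned on $|Q_I|\le1$, the set $Q_I$ is empty with probability $1/(1+\sigma)$. It equals $\{h\}$ with probability $\frac{\kappa_h}{(1-\kappa_h)(1+\sigma)}$. This proves (i).

In window $\nu$ we have $1+\sigma\le\prod_{h\in I}(1-\kappa_h)^{-1}=\theta_\nu/\theta_{\nu+1}$, and hence $\sigma\le3/\nu$. Let $L$ and $L'$ be the values of $L_h$ at the beginning and end of the window. Then $L'\le L/(1+\sigma)+\sigma$. If $L\le1$, this gives
$$\frac{1-L'}{\theta_{\nu+1}}\ge\frac{1-L}{\theta_\nu}-\frac{\sigma^2}{\theta_{\nu+1}}\ge\frac{1-L}{\theta_\nu}-\frac1{2K}.$$
The quotient starts at 1, and there are fewer than $K$ windows. So $1-L\ge\theta_\nu/2$ at every window boundary. Inside a window, $L_h\le L+\sigma\le1$, because $3/\nu\le\theta_\nu/2$. On the final interval, $1-L_h=(1-\kappa_h)(1-L_{h-1})\ge0$. This proves (ii).

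The support has at most $2K+\sum_I|Q_I|$ elements. Taking products over the steps in all windows,
$$\mathbb E\,2^{\sum_I|Q_I|}=\prod(1+\kappa_h)\le1/\theta_K\le K.$$
Markov's inequality bounds the probability in (iii) by $K2^{-K}\le K^{-8}$. □

**The Instance**

We first build a fractional instance with all bounds normalized to 1. Let $M=K^{12}$ and choose $o\in[M]^k$ uniformly at random. For each $x\in[M]^k$ and each step $i$, there is a task $(x,i)$ with start time $t_{i-1}$.

Let $p_h$ be the following product distribution on $[M]^k$. Each coordinate $i\le h$ is set to $o_i$ with probability $\kappa_i$, and all coordinates not set in this way are uniform.

A *forecast* is a triple $F=(h,q,u)$. Here $h\le k$, the vector $q$ is a possible outcome in Lemma 3.2, and $u$ assigns a symbol $u_i\in[M]$ to $i=h$ and to each $i<h$ with $q_i>0$. The forecast is *correct through step $i$* if $u$ agrees with $o$ on all its coordinates up to $i$.

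The forecast defines a product distribution $\mu_F$. Each coordinate $i<h$ is set to $u_i$ with probability $q_i$, coordinate $h$ is set to $u_h$, and all coordinates not set in this way are uniform. The requirement of task $(x,i)$ for $F$ is
$$a_F(x,i)=\begin{cases}\ell_i\,\mu_F(x)&\text{if } i<h\text{ and }F\text{ is correct through } i,\\ (1-t_{h-1})\,p_h(x)&\text{if } i=h\text{ and }F\text{ is correct through } h,\\ 0&\text{otherwise.}\end{cases}$$
It depends on $o$ only through $o_1,\dots,o_i$.

The resources are the forecasts whose $q$ has support of size at most $3K$. Their number is at most
$$(kM+1)^{3K+1}\le K^{52K}.\tag{5}$$

**Lemma 3.3** *For every $o$ there is a fractional schedule of length $1+K^{-3}$.*

**Proof:** Say that $x$ has a *match* at $i'$ if $x_{i'}=o_{i'}$. Call task $(x,i)$ *fast* if $x$ has a match after $i$, and *slow* otherwise. Process a fast task at constant rate during step $i$. Process a slow task at constant rate during $[t_{i-1},1]$.

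Fix $F=(h,q,u)$ and a moment in step $v$. We first bound the load from the tasks $(x,i)$ with $i<h$. Let $v'$ be the largest index at most $\min\{v,h-1\}$ through which $F$ is correct, possibly 0. Only indices $i\le v'$ contribute.

Let $\pi$ be the $\mu_F$-probability that there is no match after $v'$. A coordinate $i'\le v'$ matches with probability at least $q_{i'}$. By independence, the slow tasks contribute at most
$$\sum_{i\le v'}\kappa_i\,\pi\prod_{i<i'\le v'}(1-q_{i'})=\pi L_{v'}(q)\le\pi.$$
The fast tasks contribute $1-\pi$ if $v'=v$, and nothing otherwise. The total is at most 1.

The tasks $(x,h)$ contribute only if $v\ge h$ and $F$ is correct through $h$. In that case every $x$ in the support of $\mu_F$ has a match at $h$. All earlier tasks that use $F$ are then fast, and hence finished. The slow tasks $(x,h)$ contribute at most 1. The fast ones have $p_h$-measure at most $k/M$, so by (4) they contribute at most $k/(M\ell_h)\le K^{-3}$.

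Stretching time by the factor $1+K^{-3}$ makes the schedule feasible. □

**Lemma 3.4** *Every on-line fractional schedule has expected length at least $\frac32-202K^{-3}$.*

**Proof:** Let $B_h$ be the mean of the vector $a_F$, where $F=(h,q,u)$, the vector $q$ is drawn as in Lemma 3.2, and $u$ agrees with $o$. The entries of each such $a_F$ sum to 1.

Define $W_h(x,i)=\ell_ip_h(x)$ for $i\le h$, and $W_h(x,i)=0$ for $i>h$. By Lemma 3.2(i), $p_h=(1-\kappa_h)p_{h-1}+\kappa_h\mathbb E_q\mu_F$. Consequently
$$W_h=(1-\kappa_h)W_{h-1}+\kappa_hB_h.$$
So $W_h$ is a nonnegative combination of $B_1,\dots,B_h$, with coefficients summing to $1-\prod_{i\le h}(1-\kappa_i)=t_h$.

Let $y$ be the progress made during a time interval of length $\tau$. Its entries lie in $[0,1]$. We have $a_F\cdot y\le\tau$ when $F$ is a resource, and $a_F\cdot y\le1$ in any case. Lemma 3.2(iii) gives
$$W_h\cdot y\le t_h\tau+K^{-8}.\tag{6}$$

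Let $Y_h$ be the progress at time $t_h$. The vector $Y_{h-1}$ is determined by $o_1,\dots,o_{h-1}$ and the algorithm's random bits. Averaging $p_h$ over $o_h$ gives $p_{h-1}$. Hence
$$\mathbb E(W_h\cdot Y_{h-1})=\mathbb E(W_{h-1}\cdot Y_{h-1}).$$
Summing (6) over the steps,
$$\mathbb E(W_k\cdot Y_k)\le\sum_ht_h\ell_h+K^{-4}=\frac12+\frac12\sum_h\ell_h^2+K^{-4}.$$
The length is at least 1, since some resource has total load 1. The entries of $W_k$ sum to 1, so (6) shows that the length is at least $2-W_k\cdot Y_k-K^{-8}$. Now apply (4). □

**Proof of Theorem 3.1:** Take the largest admissible $K$ with $K^{52K}\le s$. Then $K=\Theta(\ln s/\ln\ln s)$. By (5), adding unused resources brings their number to $s$.

Multiply all times and requirements by an integer $\Lambda$ for which all $\Lambda t_h$ and all $\Lambda(1+K^{-3})t_h$ are integers. The schedules of Lemma 3.3 then have constant rational rates in each slot. Multiply all bounds and requirements by $b$.

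Now split each task into $n_0$ equal unit tasks. Choose $n_0$ so that, for every $o$, all requirements are at most 1 and these schedules process whole numbers of unit tasks in each slot. Let $m\ge b$ exceed the number of tasks. Then $C_{opt}\le(1+K^{-3})\Lambda$.

An integral on-line schedule induces a fractional one, so its expected length is at least $(\frac32-202K^{-3})\Lambda$. Since $\Lambda$ can be arbitrarily large, the theorem follows. □

## 4 Non-Approximability for Logarithmic Resource Bounds

**Theorem 4.1** *Let $0<\gamma\le1/25$. If $b\ge b_0(\gamma)$ and $\ln s\ge80\gamma^2b$, then $\rho(s,b)\ge\frac32+\frac\gamma{20}$. This holds for instances with 0–1 requirements and all resource bounds equal to $b$.*

An integrality gap would not prove this, because the algorithm can compute an optimal integral schedule for the tasks it has seen. We arrange that a slot can be nearly full only if most of it is spent on one group of tasks. The adversary then tends to make the work on that group useless.

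Put $\vartheta=\gamma/(1+\gamma)$ and $\eta=0.9\vartheta$, so $0.865\gamma\le\eta\le0.036$. Let $H$ be a large cube depending only on $\gamma$. We call the $H$ rows of $[H]\times[2b]$ *lanes*.

**Lemma 4.2** *For $b\ge1/\eta$ there is a family $\mathcal F$ of at most $18Hb^3e^{96\eta^2b}$ subsets of $[H]\times[2b]$, each with exactly $b$ elements in every lane, with the following property. If $|S\cap F|\le b$ for all $F\in\mathcal F$, then $|S|\le2b$. Moreover, either $|S|\le(1-\eta)2b$, or some lane contains at least $0.9\cdot2b$ elements of $S$.*

**Proof:** Partition the pairs of $[2b]$ into $2b-1$ perfect matchings. To draw a random set $F$, choose one of the matchings uniformly. Then, independently in every lane and every pair of that matching, take one of the two elements.

Suppose that $(1-\eta)2b<|S|\le2b$ and that each lane contains fewer than $1.8b$ elements of $S$. Call a pair within a lane *split* if exactly one of its elements is in $S$. There are at least $0.2b|S|$ split pairs. So one of the matchings has $D$ split pairs over all lanes, with $b/6\le D\le2b$.

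For this matching, $|S\cap F|=(|S|-D)/2+\mathrm{Bin}(D,\frac12)$. This exceeds $b$ if the binomial variable equals $v=\lceil D/2+\eta b\rceil$. Note that $v\le D/2+2\eta b\le D$. The entropy bound for binomial coefficients gives
$$2^{-D}\binom Dv\ge\frac{e^{-4(v-D/2)^2/D}}{D+1}\ge\frac{e^{-96\eta^2b}}{2b+1}.$$
Thus $|S\cap F|>b$ with probability at least $e^{-96\eta^2b}/(4b^2)$.

Take $\lceil8Hb^3e^{96\eta^2b}\rceil$ independent samples. They all fail for $S$ with probability at most $e^{-2Hb}$, and there are at most $2^{2Hb}$ sets $S$. So some choice of samples works for all such $S$. Adding their complements enforces $|S|\le2b$. □

**The Renewal Game**

At the beginning of slot 1, a *block* of $2b$ tasks is released in each lane. At the beginning of slot $t=2,\dots,H$, the adversary chooses a set $D_t$ of lanes and *renews* them, that is, releases a new block in each. The newest block of a lane is its *head*.

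A *history* is a sequence $(D_2,\dots,D_t)$ with $1\le t\le H$. There are at most $2^{H^2}$ histories. For each history $\nu$ and each $F\in\mathcal F$ we introduce a resource $(\nu,F)$ of bound $b$. The task in position $x$ of a block released in lane $l$ in slot $t$ needs one unit of $(\nu,F)$ exactly when

- $\nu$ begins with the actual history up to slot $t$,
- $\nu$ does not renew lane $l$ after slot $t$, and
- $(l,x)\in F$.

Each resource is used by at most one released block per lane. So all blocks of a lane fit into one slot, given enough processors. Let $E_\tau$ be the number of lanes with no block released after slot $\tau$, so that $E_0=0$. Scheduling the lanes in order of their last release gives
$$C_{opt}\le H+\max_{0\le\tau<H}(\tau-E_\tau).\tag{7}$$
Call a complete history *good* if the right side is at most $(1+\gamma/100)H$.

The resources of the current history force the head tasks processed in a slot to satisfy the hypothesis of Lemma 4.2. Let $2bZ$ be the number of tasks of the final heads that are processed by the end of slot $H$. If $Z<H$, the schedule has length at least $2H-Z$.

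**Lemma 4.3** *If $H$ is large enough in terms of $\gamma$, the adversary has a strategy that always ends with a good history and $Z\le(\frac12-0.09\gamma)H$.*

**Proof:** The game is finite and has perfect information. It is therefore enough to find one such outcome against each deterministic scheduler. We use a random adversary, a perturbation of reservoir sampling [Vi85].

Let $\psi(x)=x+\frac\gamma2(1-x^2)$ and $\psi_t=\psi(t/H)$. The function $\psi$ increases on $[0,1]$ and satisfies
$$\psi(1)=1,\qquad\int_0^1\psi=\frac12+\frac\gamma3,\qquad\psi(x)-\vartheta\int_x^1\psi\ge x.\tag{8}$$
The last inequality follows from $\int_x^1\psi\le(1+\gamma)(1-x^2)/2$.

The *leader* of slot $t$ is a lane in which the largest number of head tasks is processed in that slot. After slot $t<H$, the lanes are renewed independently. The leader escapes renewal with probability $(1-\vartheta)\psi_t/\psi_{t+1}$, and every other lane with probability $\psi_t/\psi_{t+1}$.

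*Claim 1:* $\mathbb EZ\le(\frac12-0.099\gamma)H+1$.

A head of slot $t<H$ is still a head at the end with probability at most $\psi_t$. For the leader the bound is $(1-\vartheta)\psi_t$. In either case of Lemma 4.2, slot $t$ therefore contributes at most $(1-\eta)\psi_t$ to $\mathbb EZ$. Slot $H$ contributes at most 1. By (8),
$$\mathbb EZ\le(1-0.865\gamma)\big(\tfrac12+\tfrac\gamma3\big)H+1,$$
which gives the claim.

*Claim 2:* The history is good with probability at least $1-200/(\gamma H^{1/3})$.

Fix $\tau\ge1$. For $t\ge\tau$ let $Y_t$ count the lanes not renewed in slots $\tau+1,\dots,t$. Then $Y_\tau=H$ and $Y_H=E_\tau$.

Given the past, $\psi_{t+1}Y_{t+1}$ has mean at least $\psi_t(Y_t-\vartheta)$. Its variance is at most the conditional mean of $Y_t-Y_{t+1}$, because this difference is a sum of independent indicators. Summing the martingale differences and using (8), we get
$$E_\tau\ge H\psi_\tau-\vartheta\sum_{t=\tau}^{H-1}\psi_t+M_\tau\ge\tau+M_\tau,\qquad\text{where }\mathbb EM_\tau^2\le H.$$
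Since $E_\tau$ is nondecreasing, rounding $\tau$ down to a multiple of $H^{2/3}$ lowers $\tau-E_\tau$ by at most $H^{2/3}$. There are $H^{1/3}$ such multiples, so
$$\mathbb E\max_\tau(\tau-E_\tau)\le H^{2/3}+\sqrt{H^{1/3}\cdot H}=2H^{2/3}.$$
The maximum is nonnegative, and Markov's inequality gives the claim.

As $Z\ge0$, the two claims show that $\mathbb E(Z\mid\text{good})\le(\frac12-0.09\gamma)H$ for large $H$. □

**Proof of Theorem 4.1:** The instance must not depend on the algorithm's random choices. Take $G$ copies of the game on disjoint sets of resources, with more processors than tasks. In each copy, independently, draw a uniformly random good history in advance. By (7), $C_{opt}\le(1+\gamma/100)H$.

Fix the strategy of Lemma 4.3. Suppose that a copy has so far agreed with this strategy's responses to the algorithm's moves in that copy. The next response extends to a good history. So the copy agrees once more with conditional probability at least $2^{-H^2}$, and given the past these events are independent across copies.

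The number of copies that agree to the end therefore stochastically dominates $\mathrm{Bin}(G,2^{-H^3})$. For a suitable $G=G(\gamma)$ it is positive with probability at least $1-\gamma/100$. For large $H$ we obtain the ratio
$$\frac{(1-\gamma/100)(\frac32+0.09\gamma)H-2}{(1+\gamma/100)H}\ge\frac32+\frac\gamma{20}.$$

The number of resources is at most $18GH2^{H^2}b^3e^{96\eta^2b}$. Here $G$ and $H$ do not depend on $b$, and $96\eta^2<78\gamma^2$. For $b\ge b_0(\gamma)$ the number is thus at most $e^{80\gamma^2b}\le s$. □

**Corollary 4.4** *Let $\beta\ge1$ be fixed, $s\ge s_0(\beta)$ and $b=\lceil\beta\ln s\rceil$. Then*
$$\frac32+\frac1{500\sqrt\beta}\le\rho(s,b)\le\frac32+\frac{24}{\sqrt\beta}.$$

**Proof:** The lower bound is Theorem 4.1 with $\gamma=1/(25\sqrt\beta)$. The upper bound is Theorem 2.4, since $\ln(db)/b\to1/\beta$. □

## Conclusion

- No increase of the resource bounds brings the factor $1+\epsilon$ of [SrSt95] to the on-line problem with many resources. For $b\ge c\log^7s$ the optimal ratio is $\frac32-(\log s)^{-3+o(1)}$. A factor $(\log\log s)^3$ in the correction term remains open.
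- The order $\epsilon^{-2}\log s$ of the bounds in [SrSt95] is also the order needed for the on-line ratio $\frac32+\epsilon$, for small fixed $\epsilon$ and large $s$.
- The ratio falls below $\frac32$ somewhere between $b=\omega(\log s)$ and $b=O(\log^7s)$. We do not know where.

## References

[ACFR16] Y. Azar, I. R. Cohen, A. Fiat, A. Roytman; *Packing small vectors.* Proceedings of SODA 2016.

[ADS26] Y. Azar, R. Das, H. Sun; *Multidimensional resource scheduling with small demands.* arXiv:2609.39349 (2026).

[EHKR09] G. Even, M. M. Halldórsson, L. Kaplan, D. Ron; *Scheduling with conflicts: online and offline algorithms.* J. Scheduling 12 (2009).

[IKM18] S. Im, J. Kulkarni, K. Munagala; *Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints.* JACM 65 (2018).

[JLZ26] S. Jäger, A. Lindermayr, B. Zondervan; *Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling.* arXiv:2610.32545 (2026).

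[LW94] N. Littlestone, M. K. Warmuth; *The weighted majority algorithm.* Information and Computation 108 (1994).

[RT87] P. Raghavan, C. D. Thompson; *Randomized rounding: a technique for provably good algorithms and algorithmic proofs.* Combinatorica 7 (1987).

[SrSt95] A. Srivastav, P. Stangier; *Tight approximations for resource constrained scheduling and bin packing.* Report 95.212, Universität zu Köln (1995).

[SWW95] D. B. Shmoys, J. Wein, D. P. Williamson; *Scheduling parallel machines on-line.* SIAM J. Comput. 24 (1995).

[Vi85] J. S. Vitter; *Random sampling with a reservoir.* ACM Trans. Math. Software 11 (1985).

[WO02] M. J. Weinberger, E. Ordentlich; *On delayed prediction of individual sequences.* IEEE Trans. Inform. Theory 48 (2002).
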